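# THE NUMBER OF LOCAL MINIMA IN BLOCK-HANKEL STRUCTURED TOTAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-Hankel structured total least squares problem is considered for a multivariable model of fixed size and order $N\ge2$, with all variables subject to correction. It has been suggested that multiple local minima disappear as the sample size $m$ grows. The opposite is proved, and the growth exponent is determined. For every signal of bounded power observed in white Gaussian noise, the cost function has at least $c\,m^{\lfloor N/2\rfloor}$ local minimizers with probability tending to one. For one output, this bound is sharp up to a power of $\log m$. For several outputs, the matching upper bound is proved for minimizers of polynomially bounded norm. The same exponent bounds the cost of global optimization. For arbitrary data with nonzero optimal cost, a solution within a factor $1+\varepsilon$ of the optimum is computed in $O(m^{\lfloor N/2\rfloor}\log^2m\,\log^K(1/\varepsilon))$ exact arithmetic operations, where $K$ depends only on the model size. For orders two and three, this is nearly linear in $m$.

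**Key words.** structured total least squares, local minima, global optimization, errors-in-variables model, system identification

**AMS subject classifications.** 15B05, 65K05, 90C26, 93B30

## 1. Introduction.

The *structured total least squares* (STLS) problem

$$\min_{X,\Delta p}\|\Delta p\|^2\quad\text{subject to}\quad\mathcal S(p-\Delta p)\begin{bmatrix}X\\-I_d\end{bmatrix}=0\tag{1.1}$$

asks for the smallest correction of a data vector $p$ that makes the structured matrix $\mathcal S(p)\in\mathbb R^{m\times(n+d)}$ satisfy $d$ linear relations. For block-Hankel $\mathcal S$, it fits a linear time-invariant system to a time series and yields the maximum likelihood estimate in the errors-in-variables model [17, 22]. Markovsky, Van Huffel, and Pintelon [16] showed that, after elimination of $\Delta p$, the cost function $f_0(X)$ and its gradient can be evaluated in $O(m)$ operations. This made local optimization feasible on long records.

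What local optimization achieves depends on the local minima of $f_0$. Drawing on the consistency theory of [14], the introduction of [16] suggests that multiple local minima tend to vanish as $m\to\infty$. Classical uniqueness theorems for related criteria [1, 24] point in the same direction. Those theorems, however, concern a limiting criterion, while consistency [11, 14] concerns the global minimizer. Neither tells how many local minima a finite record produces.

Multimodality is well documented for models without inputs [7, 8]. The criterion for fitting a sinusoid has local minima spaced about $1/m$ apart [21]. Nearly canceling poles and zeros close to the unit circle are also known to affect overfitted ARMA models [10]. The available exact counts concern complex stationary points. For scalar Hankel matrices of rank $N$ and generic weights, their number is of order $m^N$ [18]. Global methods based on multiparameter eigenvalue problems compute all complex stationary points [6, 12, 15], and the semidefinite relaxation of [5] is proved to be exact only for small noise. To our knowledge, the growth rate of the number of real local minima has not been determined.

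In this paper, we show that the growth exponent for a model of fixed order $N\ge 2$ is $\lfloor N/2\rfloor$. The lower bound holds for any numbers of inputs and outputs and for any signal of bounded power in white Gaussian noise, including persistently exciting trajectories of a system in the model class. The matching upper bound counts all local minimizers for one output, and those of polynomially bounded norm for several outputs. Its proof also gives a global algorithm with the same exponent, valid for all data with nonzero optimal cost.

The reason for the exponent is as follows. The weight matrix $\Gamma$ of [16] becomes ill conditioned when its symbol has a root close to the unit circle [26]. A conjugate pair of such roots can fit a single Fourier coefficient of the data. We show that noise creates about $m$ frequencies at which the pair is trapped, regardless of the rest of the model. A real model has room for $\lfloor N/2\rfloor$ pairs.

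The following notation is used: $\|\cdot\|$ for the Euclidean and spectral norms, ${}^*$ for the conjugate transpose, ${}^\dagger$ for the pseudoinverse, $\mathbf e_i$ for the unit vectors, and $\mathbf E$ for expectation. For a function $Y$ on a finite set $\mathcal A$, we put $\|Y\|_{\mathcal A}^2:=\sum_{z\in\mathcal A}\|Y(z)\|^2$. The model size is fixed, all constants may depend on it, and $m$ is large.

## 2. The STLS problem and its local minima.

Let $p\in\mathbb R^{qT}$ stack the samples $w(0),\dots,w(T-1)\in\mathbb R^q$. Fix a lag $\ell$ and a number of outputs $d$, with $1\le d\le q$. The matrix $\mathcal S(p)$ has the rows

$$\begin{bmatrix}w(t)^\top&\cdots&w(t+\ell)^\top\end{bmatrix},\qquad t=0,\dots,m-1,$$

where $m=T-\ell$ and $n+d=q(\ell+1)$. Define

$$X_{\rm ext}^\top:=\begin{bmatrix}X^\top&-I_d\end{bmatrix}=:\begin{bmatrix}R_0&\cdots&R_\ell\end{bmatrix},\qquad R(z):=\sum_{i=0}^\ell R_iz^i .$$

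The equation $\mathcal S(p)X_{\rm ext}=0$ reads $\sum_iR_iw(t+i)=0$. It describes a system with $q-d$ inputs and order $N:=d\ell$. Throughout,

$$N\ge2,\qquad\kappa:=\lfloor N/2\rfloor .$$

Define $G(X)$ by $G(X)p=r(X):=\operatorname{vec}((\mathcal S(p)X_{\rm ext})^\top)$. This matrix has full row rank. As in [16], problem (1.1) is equivalent to minimizing over $X\in\mathbb R^{n\times d}$ the function

$$f_0(X):=r^\top\Gamma^{-1}r=\operatorname{dist}^2(p,\ker G(X)),\qquad\Gamma:=GG^\top .$$

We also need models of other orders. A *state-space model* $\Sigma=(A,B,C,D)$ of order $j$ consists of the real equations

$$x(t+1)=Ax(t)+Bw(t),\qquad0=Cx(t)+Dw(t),\qquad 0\le t<T,$$

with $x(t)\in\mathbb R^j$ and $D\in\mathbb R^{d\times q}$ of full row rank. Its cost $f(\Sigma)$ is the squared distance from $p$ to the set of its trajectories $w$. Let $\operatorname{opt}_j$ be the infimum of this cost over the models of order $j$. Thus $\operatorname{opt}_0$ is the cost of a static total least squares fit.

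DEFINITION 2.1. *A* well of depth $h$ *is a nonempty open set $\mathcal U\subset\mathbb R^{n\times d}$ with $\inf_{\partial\mathcal U}f_0\ge\inf_{\mathcal U}f_0+h$.*

THEOREM 2.2 (number of local minima). *For all $\rho,h>0$ there are $c,K>0$ with the following property. Let $p=\bar p+\tilde p$, where $\tilde p\sim\mathrm N(0,\sigma^2I)$, $\sigma>0$, and $\bar p$ is any nonrandom vector with $\|\bar p\|^2\le\rho\sigma^2m$. Then each of the following holds with probability $1-O(m^{-1/2})$.*

(i) *There are at least $c\,m^\kappa$ pairwise disjoint wells of depth $h\sigma^2$, each containing a local minimizer of $f_0$ with positive definite Hessian. On all these wells, $f_0\ge\operatorname{opt}_{N-2\kappa}-K\sigma^2$.*

(ii) *For any given $\beta\ge m$, at most $m^\kappa(\log\beta)^K$ local minimizers satisfy $\|X\|\le\beta$. If $d=1$, there are at most $m^\kappa(\log m)^K$ local minimizers in all.*

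Up to $K\sigma^2$, the minima in (i) fit the data no better than a model of order zero or one. None of them is global when order $N$ improves on that fit by more than $K\sigma^2$.

THEOREM 2.3 (arbitrary data). *There is a $K$ such that, for all $p\ne0$ and $0<\varepsilon\le1/4$, the following hold.*

(i) *Any family of pairwise disjoint wells of depth $\varepsilon\|p\|^2$ has $O(m^\kappa\log m\,\log^K(1/\varepsilon))$ members.*

(ii) *If $\inf f_0>0$, an $X$ with $f_0(X)\le(1+\varepsilon)\inf f_0$ can be computed in $O(m^\kappa\log^2m\,\log^K(1/\varepsilon))$ operations.*

Operations are exact arithmetic operations and comparisons on real numbers, with the $T$th roots of unity given. The output is a real algebraic point, represented as in [3].

## 3. Spectral roots of the weight matrix $\Gamma$.

On the unit circle, the symbol of $\Gamma$ is $RR^*$. Put $\Delta_X:=\det(RR^*)$, and let $R_y$ consist of the last $d$ columns of $R$. Then $\Delta_X\ge|\det R_y|^2$, and $\pm\det R_y$ is monic of degree $N$. By the Fejér–Riesz theorem,

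$$\Delta_X(z)=g\prod_{i=1}^N|z-\lambda_i|^2\quad\text{for }|z|=1,\qquad g>0,\quad|\lambda_i|\le1.\tag{3.1}$$

We call the $\lambda_i$ the *spectral roots* of $X$. They form a unique multiset, closed under conjugation. By uniqueness and compactness, they depend continuously on $X$. The $X$ with all spectral roots in the open disc are dense, since the substitution $R(z)\to\tau^{-\ell}R(\tau z)$, with $\tau$ near 1, moves the zeros of $\det R_y$ off the circle.

Let $\omega:=e^{2\pi\mathrm i/T}$ and $\Omega:=\{\omega^j:0\le j<T\}$. Define

$$W(z):=T^{-1/2}\sum_tw(t)z^{-t},\qquad Z(z):=\begin{bmatrix}W(z)\\1\end{bmatrix}\begin{bmatrix}W(z)\\1\end{bmatrix}^*,\qquad z\in\Omega .$$

The first lemma uses the transient polynomial of frequency domain identification [19].

LEMMA 3.1. *If no spectral root of $X$ lies in $\Omega$, then $f_0(X)=\min_b\Psi(X,b)$, where $b(z)=\sum_{i=1}^\ell b_iz^i$ with $b_i\in\mathbb R^d$, and*

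$$\Psi(X,b):=\sum_{z\in\Omega}(RW-b)^*(RR^*)^{-1}(RW-b).\tag{3.2}$$

*Proof.* A signal $\hat w$ lies in $\ker G$ if and only if its cyclic residual $\sum_iR_i\hat w(t+i\bmod T)$ vanishes for $t<T-\ell$. This means that $R\hat W=b$ on $\Omega$ for some $b$. Take the least norm correction at each frequency. It is conjugate symmetric, so the corrected signal is real. ∎

For a state-space model $\Sigma$ of order $j$, put

$$V(z):=D+C(zI-A)^{-1}B,\qquad\Delta_\Sigma:=|\det(zI-A)|^2\det(VV^*).$$

By the Cauchy–Binet formula, $\Delta_\Sigma$ is the sum of the squared moduli of those maximal minors of $\left[\begin{smallmatrix}A-zI&B\\C&D\end{smallmatrix}\right]$ that contain the first $j$ columns. It is a nonzero trigonometric polynomial of degree at most $j$, continuous in $\Sigma$. It defines $j$ spectral roots as in (3.1).

We call $\Sigma$ *normalized* if $A$ has all eigenvalues in the open disc and $VV^*=I_d$ on the circle; compare the isometric representations of [22]. The spectral roots are then the eigenvalues of $A$.

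LEMMA 3.2. *For a normalized model,*

$$f(\Sigma)=\min_{x\in\mathbb R^j}\|VW-k_x\|_\Omega^2,\qquad k_x(z):=zC(zI-A)^{-1}x.\tag{3.3}$$

*Every $X$ with spectral roots in the open disc has the same cost and spectral roots as some normalized model of order $N$.*

*Proof.* For a signal $\hat w$, the periodic solution of the state equation gives a sequence $Cx+D\hat w$ with transform $V\hat W$. Other solutions add free responses, whose transforms are exactly the functions $k_x$. Thus $\hat w$ is a trajectory if and only if $V\hat W=k_x$ for some $x$. This gives (3.3).

By the matrix Fejér–Riesz theorem [23], $RR^*=SS^*$ on the circle. Here $S$ is a real $d\times d$ polynomial of degree $\ell$, with invertible leading coefficient and all zeros of $\det S$ in the open disc. The observer form realization of $V=S^{-1}R$ is normalized and has order $N$. Its functions $k_x$ are the functions $S^{-1}b$, so (3.3) coincides with the minimum of (3.2). ∎

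LEMMA 3.3. *For each model $\Sigma$ of order $N$, there is a sequence $X^{(i)}$ whose spectral roots tend to those of $\Sigma$ and for which $\limsup f_0(X^{(i)})\le f(\Sigma)$.*

*Proof.* Every trajectory of $\Sigma$ is close to a trajectory of any nearby model $(A',B',C',D')$. Indeed, keep $x(0)$ and recursively subtract $D'^\dagger(C'x(t)+D'w(t))$ from $w(t)$. It therefore suffices to treat a dense set of models.

Assume that the last $d$ columns of $D$ and the matrix with block rows $C,CA,\dots,CA^{\ell-1}$ are invertible. Scale the second model equation so that those columns become $-I_d$. There is a monic $d\times d$ polynomial $P$ of degree $\ell$ with $\sum_iP_iCA^i=0$ and $\det P=\det(zI-A)$. Then $R:=PV$ is a polynomial with leading coefficient $D$, so it defines an $X$. We have $\Delta_X=\Delta_\Sigma$, and every trajectory of $\Sigma$ lies in $\ker G(X)$. ∎

Next we remove a pair of roots by extracting two Blaschke–Potapov factors.

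LEMMA 3.4. *Let $\Sigma$ be normalized of order $j$, and let $\lambda$ be a simple eigenvalue of $A$ with $\operatorname{Im}\lambda\ge\eta>0$. Let $(A',C')$ be the restriction of $(A,C)$ to the invariant subspace of the eigenvalues other than $\lambda,\bar\lambda$. There is a normalized model $\Sigma'=(A',B',C',D')$ of order $j-2$ with $V=V'\Theta$, where $\Theta$ is unitary on the circle, $\Theta_0$ is real, and*

$$\Theta(z)=I+\Theta_0+\frac{\Theta_1}{z-\lambda}+\frac{\bar\Theta_1}{z-\bar\lambda},\qquad\|\Theta_0\|+\|\Theta_1\|=O_\eta(1-|\lambda|).\tag{3.4}$$

*Proof.* The residue of $V$ at $\lambda$ has rank at most one. If it vanishes, take $\Theta=I$. Otherwise write it as $uv^*$ with $\|v\|=1$, and put

$$\Phi_1:=I+(\varphi-1)vv^*,\qquad\varphi(z):=\frac{z-\lambda}{1-\bar\lambda z}\cdot\frac{1-\bar\lambda}{1-\lambda}.$$

The product $V\Phi_1$ has no pole at $\lambda$. Taking the residue of $V(z)V(1/\bar z)^*=I$ at $\lambda$ gives $V(1/\bar\lambda)v=0$, so it has no pole at $1/\bar\lambda$ either. Remove its pole at $\bar\lambda$ in the same way by a factor $\Phi_2$, and let $\Phi:=\Phi_1\Phi_2$.

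The function $\Phi$ is inner, $\Phi(1)=I$, and

$$\Phi H^2=\{y\in H^2:v^*y(\lambda)=v^\top y(\bar\lambda)=0\}.$$

This space is invariant under $y(z)\mapsto\overline{y(\bar z)}$. An inner function is determined by its range up to a constant unitary factor, so $\Phi$ has real coefficients. Put $\Theta:=\Phi^{-1}$. Then (3.4) follows by partial fractions from

$$\frac1{\varphi(z)}-1=\frac{(1-|\lambda|^2)(1-z)}{(1-\bar\lambda)(z-\lambda)}.$$

Finally, let $B_0$ be the component of $B$ belonging to $A'$. The function $V':=V\Phi$ has poles only at eigenvalues of $A'$. Comparing principal parts shows that it is realized by $A'$, $C'$, and

$$B':=\frac1{2\pi\mathrm i}\oint_{|z|=1}(zI-A')^{-1}B_0\Phi(z)\,dz,\qquad D':=D\Phi(\infty).$$

Both matrices are real, and $\Phi(\infty)$ is invertible. ∎

## 4. Lower bound on the number of local minima.

In this section, we prove Theorem 2.2(i). By scaling, we may take $\sigma=1$. Fix a small $\eta>0$ and closed arcs $I_1,\dots,I_\kappa$ of the upper half circle, at distance at least $2\eta$ from each other and from the real axis. For a point $z_0\in\Omega$ in one of these arcs, put

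$$\Pi:=\{z_0,z_0\omega,\dots,z_0\omega^{q-1}\},\qquad\Omega':=\Omega\setminus(\Pi\cup\bar\Pi).$$

We call $z_0$ an *$(M,a)$-trap* if

$$\|W(z_0\omega^{i-1})-a\mathbf e_i\|\le1,\qquad i=1,\dots,q,\tag{4.1}$$

$$\Big\|\sum_{z\in\Omega'}\frac{Z(z)}{T(z-z_0)}\Big\|\le M,\qquad\sum_{z\in\Omega'}\frac{\|Z(z)\|}{T^2|z-z_0|^2}\le M.\tag{4.2}$$

The pattern (4.1) is nearly isotropic. Every model that varies slowly across $\Pi$ pays about $da^2$ for it, while an undamped mode can remove one of its $q$ coefficients. We first show that traps are frequent and then that they confine spectral roots.

LEMMA 4.1. *Under the assumptions of Theorem 2.2, there is an $M$, depending on $\rho$, such that for every $a\ge1$ there is a $c>0$ with the following property. With probability $1-O(T^{-1/2})$, we have $\|p\|^2\le MT$, and each arc contains at least $cT$ points that are $(M,a)$-traps.*

*Proof.* The bound on $\|p\|$ follows from Chebyshev's inequality. For $z\in\Omega$ in the open upper half circle, the $W(z)$ are independent complex Gaussian vectors with covariance $I$. With $\tau(z):=\mathbf E\operatorname{tr}Z(z)$, we have

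$$\sum_z\tau(z)=O(T),\qquad\mathbf E\|Z(z)-\mathbf EZ(z)\|^2=O(\tau(z)).$$

Consider first the expectations of the sums in (4.2). The discrete Hilbert transform has weak type $(1,1)$ [13]: for $y\in\ell^1(\mathbb Z)$,

$$\#\Big\{j_0:\Big|\sum_{j\ne j_0}\frac{y_j}{j-j_0}\Big|>t\Big\}=O(\|y\|_1/t).$$

For $z_0=\omega^{j_0}$ in one of the arcs and $0\le j<T$, $j\ne j_0$,

$$\frac{z_0}{T(\omega^j-z_0)}=\frac1{2\pi\mathrm i(j-j_0)}+O(1/T).$$

These facts and Markov's inequality show that, for a large constant $M_0$, at least half of the grid points $z_0$ in each arc satisfy

$$\Big\|\sum_{z\ne z_0}\frac{\mathbf EZ(z)}{T(z-z_0)}\Big\|\le M_0,\qquad\sum_z\frac{\tau(z)}{1+T^2|z-z_0|^2}\le M_0 .$$

Call these points regular. At a regular point, $\tau=O(1)$ on $\Pi\cup\bar\Pi$, and both sums in (4.2) have expectation $O(1)$. For the second sum, note that $\|Z\|=\operatorname{tr}Z$.

Split each centered sum into a near part, where $|z-z_0|\le T^{-1/2}$, and a far part. At a regular point, the near parts have second moments $O(1)$. With probability at least $1/2$, they are therefore bounded by a constant independent of $a$. This event is independent of (4.1), which has probability bounded below in terms of $a$ and $M_0$.

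The joint events at points more than $3T^{-1/2}$ apart are independent. Their number in an arc thus has mean at least $4cT$, for some $c>0$, and variance $O(T^{3/2})$. It exceeds $2cT$ with probability $1-O(T^{-1/2})$.

The terms of a far part are independent apart from the pairing of $z$ with $\bar z$. Hence the second moments of the far parts, summed over $z_0$, total $O(T^{1/2})$. By Markov's inequality, with probability $1-O(T^{-1/2})$, fewer than $cT$ points have a far part larger than 1. ∎

LEMMA 4.2 (confinement). *Given $M$ and $h$, there are $L\ge8\pi q$, $a\ge1$, and $K$ such that the following holds for large $T$. Let $\|p\|^2\le MT$, and let $z_0$ be an $(M,a)$-trap. Let $\Sigma$ be normalized of order at most $N$. Suppose that it has a simple spectral root $\lambda$ with $T|\lambda-z_0|\le4L$ and that its other spectral roots are at distance at least $\eta$ from $z_0$. Let $\Sigma'$ be given by Lemma 3.4. Then*

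(a) *$f(\Sigma)\ge f(\Sigma')-K$;*

(b) *if $T|\lambda-z_0|\ge L$, there is a model $\Sigma''$ of the same order as $\Sigma$ with $f(\Sigma'')\le f(\Sigma)-2h$. Its spectral roots are those of $\Sigma'$ together with $\zeta,\bar\zeta$, for some $\zeta\in\Pi$.*

*Proof.* Constants in $O(\cdot)$ are independent of $L$ and $a$. Those in $O_L(\cdot)$ may depend on $L$ but not on $a$. The length $T$ is large in terms of both.

Let $k$ attain the minimum in (3.3). It is an orthogonal projection of $VW$, so $\|k\|_\Omega\le\|p\|$. Split it by modes:

$$k=k'+k_\lambda,\qquad k'=zC'(zI-A')^{-1}x',\qquad k_\lambda=\frac zT\Big(\frac\xi{z-\lambda}+\frac{\bar\xi}{z-\bar\lambda}\Big).$$

Define

$$E:=V'W-k',\qquad F:=V'(\Theta-I)W-k_\lambda,\qquad\alpha:=\|k_\lambda\|_{\Omega'}.$$

Then $f(\Sigma)=\|E+F\|_\Omega^2$ and $f(\Sigma')\le\|E\|_\Omega^2$.

*Step 1: local bounds.* Let $\chi$ be a quotient of polynomials of degree at most $N$, whose denominator has no zero in $|z-z_0|<\eta$. Then

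$$\sup_{|z-z_0|\le\eta/2}|\chi(z)|=O(T^{-1/2}\|\chi\|_\Omega).\tag{4.3}$$

Indeed, the modulus of the denominator varies by a factor of at most $3^N$ on this disc. In each of $N+1$ separated subarcs inside the disc, choose a grid point where $|\chi|=O(T^{-1/2}\|\chi\|_\Omega)$. Interpolating the numerator at these points gives (4.3).

Apply (4.3) to the entries of $V'$ and of $(z-\lambda)k$. Both are $O(1)$ on the disc, and evaluation at $\lambda$ gives $\|\xi\|=O(T)$. So $k_\lambda=O(1)$ at distance at least $\eta/4$ from $z_0$ and $\bar z_0$, for $|z|\le2$. By the maximum principle, $k'=O(1)$ on the disc, and by symmetry on its conjugate. It follows that $\|k'\|_\Omega^2=O(T)$. Cauchy's estimate then gives, on the whole unit circle,

$$\|V'(z)-V'(z_0)\|=O(|z-z_0|),\qquad\|k'(z)-k'(z_0)\|=O\big(|z-z_0|(1+\|k'(z)\|)\big).\tag{4.4}$$

At least $L/10$ points of $\Omega'$ lie within $5L/T$ of $\lambda$, and $\|k_\lambda\|\ge\|\xi\|/(6L)$ at each of them. Hence

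$$\|\xi\|=O(\sqrt L\,\alpha).\tag{4.5}$$

*Step 2: frequencies outside the pattern.* We claim that

$$\|E+F\|_{\Omega'}^2\ge\|E\|_{\Omega'}^2+\alpha^2/4-O_L(1).\tag{4.6}$$

Call the points of $\Omega'$ within $8L/T$ of $z_0$ or $\bar z_0$ the core. In (3.4), we have $\|\Theta_0\|+\|\Theta_1\|=O(L/T)$. Using this bound off the core and unitarity on the core, we get

$$\|\Theta(z)-I\|=O_L\Big(\frac1{T|z-z_0|}+\frac1{T|z-\bar z_0|}\Big),\qquad z\in\Omega'.$$

By (4.2), $\|(\Theta-I)W\|_{\Omega'}=O_L(1)$, so $\|F\|_{\Omega'}^2\ge\alpha^2/2-O_L(1)$. To obtain (4.6), it remains to show that $\sum_{\Omega'}E^*F=O_L(1+\alpha)$.

The core has $O_L(1)$ points, and $W=O_L(1)$ on it by (4.2). It contributes $O_L(1+\alpha)$. Off the core, insert (3.4). The term with $\Theta_0$ is at most $\|\Theta_0\|\,\|E\|_\Omega\|p\|=O_L(1)$. The two pole terms give complex conjugate sums, the first of which is

$$\sum_z\frac{\psi(z)}{T(z-\lambda)},\qquad\psi:=(V'W-k')^*(TV'\Theta_1W-z\xi).$$

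Let $\psi_0(z)$ be obtained from $\psi(z)$ by replacing $V'(z)$, $k'(z)$, and the factor $z$ by their values at $z_0$. Then $\psi_0(z)=\operatorname{tr}(\Lambda Z(z))$ for a constant matrix $\Lambda$ of norm $O_L(1+\alpha)$. Off the core,

$$|z-\lambda|\ge\frac{|z-z_0|}2,\qquad\frac1{T(z-\lambda)}=\frac1{T(z-z_0)}+O\Big(\frac L{T^2|z-z_0|^2}\Big).$$

By (4.2), the sum with $\psi_0$ in place of $\psi$ is $O_L(1+\alpha)$. By (4.4),

$$|\psi-\psi_0|=O_L\big((1+\alpha)\,|z-z_0|\,(\|Z\|+\|k'\|^2)\big).$$

Since $\sum_\Omega(\|Z\|+\|k'\|^2)=O(T)$, the difference also contributes $O_L(1+\alpha)$. This proves (4.6).

*Step 3: the pattern.* By (4.1) and (4.4), $E(z_0\omega^{i-1})=aV'(z_0)\mathbf e_i+O(1)$. The matrix $V'(z_0)$ has $d$ orthonormal rows, so

$$\|E\|_\Pi^2=da^2+O(a).\tag{4.7}$$

Together with (4.6), this proves (a) for any fixed $L$ and $a$.

Now let $T|\lambda-z_0|\ge L$. On $\Pi$, we have $T|z-\lambda|\ge L/2$. Hence $V(z)-V(z_0)=O(1/L)$ by (3.4) and (4.4), and $k_\lambda=O(\alpha/\sqrt L)$ by (4.5). Therefore

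$$(E+F)(z_0\omega^{i-1})=aV(z_0)\mathbf e_i+O(1+a/L+\alpha/\sqrt L).$$

The rows of $V(z_0)$ are also orthonormal, so

$$\|E+F\|_\Pi^2\ge da^2-O(a+a^2/L+a\alpha/\sqrt L).$$

The same estimates hold on $\bar\Pi$. Combine them with (4.6) and (4.7), and use $O(a\alpha/\sqrt L)\le\alpha^2/4+O(a^2/L)$. The result is

$$f(\Sigma)\ge\|E\|_\Omega^2-O(a+a^2/L)-O_L(1).\tag{4.8}$$

*Step 4: a better model.* By (4.7), some $\zeta\in\Pi$ has $\|E(\zeta)\|^2\ge a^2/q-O(a)$. Append to $\Sigma'$ an undriven two-dimensional state with eigenvalues $\zeta,\bar\zeta$. Choose its output matrix so that it can generate the real sinusoid whose transform equals $E$ at $\zeta,\bar\zeta$ and vanishes elsewhere. The resulting model $\Sigma''$ has the stated spectral roots.

Put $\hat W:=W$ at $\zeta,\bar\zeta$ and $\hat W:=W-V'^*E$ elsewhere. Then $V'\hat W$ is $k'$ plus the transform of that sinusoid, so $\hat w$ is a trajectory of $\Sigma''$. Thus $f(\Sigma'')\le\|E\|_\Omega^2-2\|E(\zeta)\|^2$. By (4.8),

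$$f(\Sigma)-f(\Sigma'')\ge2a^2/q-O(a+a^2/L)-O_L(1).$$

Choosing first $L$ and then $a$ large gives (b). ∎

The next lemma, proved in Appendix A, keeps minimizers from escaping to infinity.

LEMMA 4.3. *The space $\mathbb R^{n\times d}$ is a dense open subset of a compact manifold $\mathcal Q$, to which $f_0$ extends smoothly and the spectral roots extend continuously. For large $T$ and almost every $p$, each local minimizer on $\mathcal Q$ lies in $\mathbb R^{n\times d}$ and has a positive definite Hessian.*

*Proof of Theorem* 2.2(i). Take $M$ from Lemma 4.1 and $L,a$ from Lemma 4.2. With the stated probability, each arc contains a number of traps proportional to $T$ at mutual distances greater than $8L/T$. For each choice of such traps $z_j\in I_j$, define

$$\mathcal U:=\{X:\text{ for each }j,\ X\text{ has a spectral root in }|z-z_j|<2L/T\}.$$

There are at least $c\,m^\kappa$ such sets. They are open. They are nonempty by Lemma 3.3, applied with $B=0$, $C=0$, and a suitable $A$. They are disjoint, because at most $\kappa$ spectral roots lie in the open upper half plane.

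We claim the following. Suppose that $X$ has a spectral root at distance less than $3L/T$ from each $z_j$, and that one of these distances exceeds $L/T$. Then

$$f_0(X)\ge\inf_{\mathcal U}f_0+h.\tag{4.9}$$

The remaining roots of $X$ are the conjugates of these and at most one real root, so the separation required in Lemma 4.2 holds. After an arbitrarily small perturbation, all roots lie in the open disc. Lemmas 3.2, 4.2(b), and 3.3 then give a new $X$ whose cost is lower by at least $h$. One root at distance greater than $L/T$ has been moved to within $L/(2T)$ of its trap, and the roots at the other traps have moved arbitrarily little. Repeat this while some distance exceeds $L/T$. Each root is moved at most once, and the process ends in $\mathcal U$. This proves (4.9).

Points of $\partial\mathcal U$ satisfy the hypothesis of (4.9), so $\mathcal U$ is a well of depth $h$. Define $\hat{\mathcal U}\subset\mathcal Q$ by the same condition on the roots. Its boundary points are limits of points satisfying (4.9). The minimum of the cost over its compact closure is therefore attained in $\hat{\mathcal U}$. By Lemma 4.3, the minimizer almost surely lies in $\mathcal U$ and has a positive definite Hessian.

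Finally, let $X\in\mathcal U$ have its roots in the open disc. Lemma 3.2 and $\kappa$ applications of Lemma 4.2(a) give $f_0(X)\ge\operatorname{opt}_{N-2\kappa}-\kappa K$. By density, this holds on all of $\mathcal U$. ∎

## 5. Upper bounds and efficient global optimization.

We divide the possible positions of the spectral roots into $O(T^\kappa\log T)$ patches. On each patch, (3.2) is approximated with small relative error by a rational function of low degree. The expansions are those of the fast multipole method [9]. Polynomial approximation is used to count deep topological features, in a different setting, in [4].

For $|\mu|\le1$, let $\mathcal D(\mu)$ be the closed disc with center $\mu$ and radius $\frac18\max\{1-|\mu|,1/T\}$. The unit disc is covered by $O(T)$ such discs, and $[-1,1]$ by $O(\log T)$ of them. A *patch* is a tuple $(\mathcal D(\mu_1),\dots,\mathcal D(\mu_N))$ that consists of $j$ discs from the first cover, their conjugates, and $N-2j$ discs from the second cover. The spectral roots of every $X$, suitably ordered, lie in a patch. The number of patches is

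$$O\Big(\sum_{j\le\kappa}T^j\log^{N-2j}T\Big)=O(T^\kappa\log T).\tag{5.1}$$

Fix a patch. At most $N$ grid points lie at distance less than $1/T$ from some $\mu_i$. Call them exceptional. The distance from any other grid point to $\mu_i$ is at least eight times the radius of $\mathcal D(\mu_i)$. By repeated bisection, divide these other points into $O(\log T)$ runs $\mathcal I$ of consecutive points, each with a base point $\zeta\in\mathcal I$ such that

$$|z-\zeta|\le|\zeta-\mu_i|/8\qquad\text{for all }z\in\mathcal I\text{ and all }i.$$

Only $O(1)$ ranges need to be split at each level of the bisection. For $z\in\mathcal I$ and $\lambda_i\in\mathcal D(\mu_i)$, put

$$u:=\frac{(\lambda_i-\mu_i)-(z-\zeta)}{\zeta-\mu_i},\qquad\phi_i(z):=\frac1{\zeta-\mu_i}\sum_{j<J}u^j=\frac{1-u^J}{z-\lambda_i}.$$

Then $|u|\le1/4$. At exceptional points, put $\phi_i(z):=1/(z-\lambda_i)$. Define

$$\tilde\Psi:=\frac1g\sum_{z\in\Omega}(RW-b)^*\operatorname{adj}(RR^*)(RW-b)\prod_{i=1}^N|\phi_i(z)|^2.\tag{5.2}$$

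All terms are nonnegative. So, with $\theta:=\varepsilon/8$ and $J=O(\log(1/\varepsilon))$, the functions $\Psi$ and $\tilde\Psi$ agree within a factor $1+\theta$ whenever (3.1) holds and no $\lambda_i$ lies in $\Omega$.

Let $\mathcal P$ be the set of all $(t,X,b,g,\lambda_1,\dots,\lambda_N)$ such that $\lambda_i\in\mathcal D(\mu_i)$, no $\lambda_i$ is an exceptional point, (3.1) holds, and $t\ge\tilde\Psi$. It is defined by $O(1)$ polynomials of degree $O(J)$ in $O(1)$ real variables. By Lemma 3.1, it has two properties:

- (P1) Every point of $\mathcal P$ satisfies $f_0(X)\le(1+\theta)t$.
- (P2) Every $X$ with no spectral root in $\Omega$ lifts to a point of $\mathcal P$, for some patch, with $t\le(1+\theta)f_0(X)$.

We use cylindrical algebraic decomposition [3, Chaps. 5 and 11]. For a fixed number of polynomials and variables, it has a number of cells polynomial in the degree. It is computed, together with sample points and the truth values of first-order formulas, in a number of operations polynomial in the degree. Taking $t$ as the first coordinate, we obtain $J^{O(1)}$ cells in $\mathcal P$. The part of a cell on which $t\le t_0$ is connected or empty for every $t_0$.

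*Proof of Theorem* 2.3(i). Let $\mathcal U_1,\mathcal U_2,\dots$ be disjoint wells of depth $h=\varepsilon\|p\|^2$. Choose $X_i\in\mathcal U_i$ with no spectral root in $\Omega$ and with $f_0(X_i)<\inf_{\mathcal U_i}f_0+h/2$. Lift these points by (P2).

Suppose that two lifts lie in the same cell of the same patch, with $t_i\le t_j$. The part of the cell with $t\le t_j$ projects onto a connected set containing $X_i$ and $X_j$. This set meets $\partial\mathcal U_j$. On it, by (P1) and $f_0\le\|p\|^2$,

$$f_0\le(1+\theta)^2f_0(X_j)\le f_0(X_j)+3h/8<\inf_{\mathcal U_j}f_0+h,$$

a contradiction. So there are no more wells than cells, and (5.1) gives the bound. ∎

The same sets yield Algorithm 1.

**Algorithm 1.** Global solution of the STLS problem.

1: Input: $p$, $\varepsilon$.

2: Compute $W$ and all prefix sums along $\Omega$ of $z^jZ(z)$, for $|j|=O(J)$.

3: For each patch, form (5.2) and compute the infimum of $t$ over $\mathcal P$.

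4: Select a patch with the least infimum $t^\star$.

5: Find a point of its set $\mathcal P$ with $t\le(1+\theta)t^\star$, and output its component $X$.

*Proof of Theorem* 2.3(ii). By (P1), (P2), and density,

$$0<(1+\theta)^{-1}\inf f_0\le t^\star\le(1+\theta)\inf f_0 .$$

Step 5 is thus feasible, and its output satisfies $f_0(X)\le(1+\theta)^3\inf f_0\le(1+\varepsilon)\inf f_0$.

Step 2 costs $O(T\log T+TJ)$ operations. The coefficients of the contribution of a run $\mathcal I$ to (5.2) are linear combinations of the entries of the moments $\sum_{z\in\mathcal I}z^jZ(z)$, with $|j|=O(J)$. These moments are differences of prefix sums. Each patch therefore costs $J^{O(1)}\log T$ operations, including its decomposition and the comparison of the algebraic numbers in step 4. Multiplying by (5.1) completes the proof. ∎

To count all local minimizers, we need to know that noise makes very shallow ones unlikely. The following lemma is proved in Appendix B.

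LEMMA 5.1. *Under the assumptions of Theorem 2.2, there is a $K$ such that, for each $\beta\ge m$, the following hold with probability $1-O(1/m)$. The local minimizers with $\|X\|\le\beta$ lie in pairwise disjoint wells of depth $\beta^{-K}\|p\|^2$, one in each. If $d=1$, the set of all local minimizers is the union of $n+1$ sets, each having this property with $\beta=m$.*

*Proof of Theorem* 2.2(ii). Combine Lemma 5.1 with Theorem 2.3(i), and enlarge $K$. ∎

## 6. Applications.

The following problems are special cases. The counts assume the noise model of Theorem 2.2.

1. *Hankel low-rank approximation:* $q=d=1$, and the rank is $N$. There are $m^{\lfloor N/2\rfloor+o(1)}$ local minimizers. The exponent, which is also that of Algorithm 1, is at most half the exponent of the generic algebraic degree [18].

2. *Transfer function estimation:* $q=2$, $d=1$, and the numerator and denominator have order $N$. The third order problem in [16, sect. 6.1] has $m^{1+o(1)}$ local minimizers. Algorithm 1 solves it globally in nearly linear time.

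3. *Multi-input, multi-output identification:* the exponent is $\lfloor d\ell/2\rfloor$, for any fixed number of inputs.

The proof of Theorem 2.3 also shows what remains true of the suggestion in [16]. For fixed $\eta>0$, the spectral roots in $|z|\le1-\eta$ are covered by a number of patches independent of $m$. Hence the number of disjoint wells of depth $\varepsilon\|p\|^2$ whose infimum is approached with such roots is $O_\eta(\log^K(1/\varepsilon))$. The growth with $m$ comes from models whose spectral roots approach the unit circle.

## 7. Conclusions.

For block-Hankel STLS of fixed order $N\ge2$, a signal of bounded power in white Gaussian noise produces at least $c\,m^{\lfloor N/2\rfloor}$ local minimizers with probability tending to one. The exponent is sharp for one output, and it also bounds the arithmetic cost of global optimization for any number of outputs. These facts are compatible with consistency of the global minimizer.

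Several questions remain open. For $d>1$, the upper bound does not cover minimizers that are both extremely shallow and of extremely large norm. Exact blocks and blocks with unequal lags are not treated. We have not estimated the basins of attraction or shown that the exponent of Algorithm 1 is optimal. The constants obtained from the proofs are far from practical.

## Appendix A. Proof of Lemma 4.3.

We use the following result [25]; see [20] for its system theoretic meaning. The subsheaves $\mathcal E\subset\mathcal O^q$ of rank $d$ and degree $-N$ on the projective line form a smooth irreducible projective variety of dimension $qN+d(q-d)=nd$. Its tangent space at $\mathcal E$ is $\operatorname{Hom}(\mathcal E,\mathcal O^q/\mathcal E)$. Let $\mathcal Q$ be its set of real points.

A matrix $X$ defines the image of $R:\mathcal O(-\ell)^d\to\mathcal O^q$. This identifies $\mathbb R^{n\times d}$ with the set of those $\mathcal E\cong\mathcal O(-\ell)^d$ whose fiber at infinity maps onto the last $d$ coordinates. These conditions are Zariski open, so the complement in $\mathcal Q$ has lower dimension. The map $\det\mathcal E\to\bigwedge^d\mathcal O^q$ extends the vector of maximal minors of $R$, up to scale. It therefore extends the spectral roots continuously.

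For any subsheaf $\mathcal E$, regard $H(\mathcal E):=H^0(\mathcal E(T-1))$ as a subspace of $\mathbb R^{qT}$, the space of polynomial rows of degree less than $T$. On $\mathcal Q$, this subspace has dimension $dT-N$ and varies smoothly. At $X$, it is the row space of $G(X)$. Write $p=e+\hat p$, with $e\in H(\mathcal E)$ and $\hat p\perp H(\mathcal E)$. Then $\|e\|^2$ extends $f_0$.

A tangent vector $\delta$ induces a map $\phi_\delta:H(\mathcal E)\to\mathbb R^{qT}/H(\mathcal E)$. The derivative of the cost along $\delta$ is $2\langle\hat p,\phi_\delta e\rangle$. Call $(\mathcal E,p)$ regular if there is no $\delta\ne0$ such that $\hat p$ annihilates the range of $\phi_\delta$.

At a regular pair, the gradient is a surjective linear function of $e$ for fixed $\hat p$. So the regular critical pairs form a manifold of dimension $qT$, and those with $\mathcal E\notin\mathbb R^{n\times d}$ form a semialgebraic set of lower dimension. Apply Sard's theorem to the projection onto $p$. For almost every $p$, all regular critical points are nondegenerate and lie in $\mathbb R^{n\times d}$.

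It remains to exclude irregular local minimizers. Let $\delta\ne0$ witness irregularity, and let $\mathcal E'\supsetneq\mathcal E$ be the preimage of $\delta(\mathcal E)$ in $\mathcal O^q$. Subsheaves of $\mathcal O^q$ are sums of line bundles of nonpositive degree, and

$$\deg\ker\delta+\deg\mathcal E'=-2N.$$

Both degrees are thus at least $-2N$. For $T>2N$, it follows that $H^1((\ker\delta)(T-1))=0$. The range of $\phi_\delta$ is then $H(\mathcal E')/H(\mathcal E)$, so $\hat p\perp H(\mathcal E')$.

Suppose that $\mathcal E'$ has rank greater than $d$. Then $\dim H(\mathcal E')\ge(d+1)T-2N$. As $(\mathcal E,\delta)$ varies, the possible vectors $p=e+\hat p$ form a semialgebraic set of dimension at most $(q-1)T+O(1)$. This is a null set.

Otherwise $\mathcal E'/\mathcal E$ is torsion. Choose $\mathcal E\subset\mathcal E''\subset\mathcal E'$ with $\mathcal E''/\mathcal E$ simple. Then $\mathcal E$ is cut out of $\mathcal E''$ by a condition $\chi(s(\mu))=0$ on sections $s$. Here $\mu$ is a real point or one of a conjugate pair, and $\chi$ is a nonzero linear form on the fiber, real if $\mu$ is real. Varying $(\mu,\chi)$ gives nearby points of $\mathcal Q$ whose section spaces lie in $H(\mathcal E'')$ and are orthogonal to $\hat p$. Their cost is at most $\|e\|^2$.

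At a local minimizer, equality must hold. Thus $\chi(e(\mu))=0$ for all nearby $(\mu,\chi)$, which forces $e=0$. The data with $e=0$ form a set of dimension at most $(q-d)T+O(1)$, which is again null. ∎

## Appendix B. Proof of Lemma 5.1.

We use a Kac–Rice argument [2], given here as a direct inequality. Let $\sigma=1$, and write "poly" for a quantity bounded by $\beta^{O(1)}$. We work on the ball $\|X\|<2\beta$ and on the event $\|p\|<T$, which has probability $1-O(1/T)$.

*Conditioning.* The vector $G^\top y$ consists of the coefficients of $y(z)R(z)$. Multiplying $yR_y$ by $\operatorname{adj}R_y$ gives $\|y\det R_y\|\le\text{poly}\cdot\|G^\top y\|$, in coefficient norms. The polynomial $\det R_y$ has a coefficient of modulus one. It is therefore a constant of modulus at least $2^{-N}$ times at most $N$ factors $z-\mu$ or $1-\mu z$, with $|\mu|\le1$. By power series division, each factor reduces the norm by a factor of at most $O(T)$. Hence $\|G^\dagger\|\le\text{poly}$, and the first three derivatives of $f_0$ are bounded by poly.

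*The Hessian.* At a fixed $X$, write $p=e+\hat p$ as in Appendix A. Let $\hat S$ consist of the first $n$ columns of $\mathcal S(\hat p)$. For $\delta\in\mathbb R^{n\times d}$, put $\mathcal J\delta:=\operatorname{vec}((\hat S\delta)^\top)$. Since $G(X+t\delta)\hat p=t\mathcal J\delta$,

$$f_0(X+t\delta)\le\|e+tG(X+t\delta)^\dagger\mathcal J\delta\|^2,$$

with equality at $t=0$. Comparing derivatives gives

$$\nabla f_0=2\mathcal J^\top G^{\dagger\top}e,\qquad\nabla^2f_0[\delta,\delta]\le\text{poly}\cdot\|\mathcal J\delta\|\quad\text{for unit }\delta .$$

Let $s:=\det(\hat S^\top\hat S)^{d/2}$, the product of the singular values of $\mathcal J$. If the Hessian is positive definite, Hadamard's inequality in a basis of right singular vectors of $\mathcal J$ bounds its determinant by $\text{poly}\cdot s$. If its least eigenvalue is below $\gamma$, the determinant is also at most $\text{poly}\cdot\gamma$.

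*Counting.* Let $\mathcal N_\gamma$ be the number of critical points at which the least Hessian eigenvalue lies in $(0,\gamma)$, and set it to zero if $\|p\|\ge T$. Let $\mathcal A$ be the open set of $X$ satisfying this eigenvalue condition. By the inverse function theorem,

$$\mathcal N_\gamma\le\liminf_{\tau\to0}\frac1{\operatorname{vol}\{y\in\mathbb R^{nd}:\|y\|\le\tau\}}\int_{\mathcal A}\mathbf 1\{\|\nabla f_0\|\le\tau\}\det\nabla^2f_0\,dX .$$

For fixed $X$, the vectors $e$ and $\hat p$ are independent. Given $\hat p$, the gradient is Gaussian with covariance $4\mathcal J^\top\Gamma^{-1}\mathcal J$, so its density is at most $\text{poly}/s$. If $s=0$, the Hessian is not positive definite. Fatou's lemma now gives

$$\mathbf E\,\mathcal N_\gamma\le\text{poly}\cdot\int_{\|X\|<2\beta}\mathbf E\min\{1,\gamma/s\}\,dX.\tag{B.1}$$

*Small values of $s$.* For $X$ outside a proper algebraic set, there are $n$ pairs $(\mu_i,v_i)$, closed under conjugation, with distinct $\mu_i$, with $R(\mu_i)v_i=0$, and with linearly independent vectors

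$$y_i:=(v_i,\mu_iv_i,\dots,\mu_i^\ell v_i).$$

For $d=q$, they come from the eigenvectors of the block companion matrix. For $d<q$, a generic $R(z)$ has full row rank for every $z$, as does $R_\ell$. A polynomial row of degree at most $\ell$ that annihilates $\ker R(\mu)$ for infinitely many $\mu$ is then a constant combination of the rows of $R$. So the vectors of the above form, with $\mu$ real and outside any finite set, span the $n$-dimensional space $\ker X_{\rm ext}^\top$. The pairs can thus be chosen one at a time.

Choose the pairs as semialgebraic functions of $X$, independently of $T$. Define the real trajectory

$$u(t):=\sum_iv_i\mu_i^t/\nu_i,\qquad\nu_i^2:=\sum_{t<m}|\mu_i|^{2t}.$$

Then $\mathcal S(u)=UY^\top$, where $Y=[y_1\ \cdots\ y_n]$ and $U$ has the unit columns $(\mu_i^t/\nu_i)_{t<m}$. The first $n$ rows of $Y$ form an invertible matrix, and $\|u\|\le\sum_i\|y_i\|$.

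The difference operator with symbol $\prod_{j\ne i}(z-\mu_j)$ has norm at most $\prod_j(1+|\mu_j|)$ and annihilates all columns of $U$ except the $i$th. It maps that column to a vector of norm at least

$$n^{-1/2}(1+|\mu_i|)^{-n}\prod_{j\ne i}|\mu_i-\mu_j|.$$

This bounds the least singular value of $U$ from below, independently of $T$. Consequently, at $\hat p=u/\|u\|$ we have $\det(\hat S^\top\hat S)\ge\psi(X)$, where $\psi$ is semialgebraic, independent of $T$, and positive almost everywhere.

Along any line in direction $u/\|u\|$, the form $\det(\hat S^\top\hat S)$ is a polynomial of degree $2n$ with leading coefficient at least $\psi(X)$. The Gaussian coordinate in this direction has bounded density, so

$$\Pr\{\det(\hat S^\top\hat S)\le t\}=O\big((t/\psi(X))^{1/(2n)}\big).$$

Where it is positive, $\psi$ satisfies a fixed polynomial equation $\sum_ja_j(X)\psi^j=0$ with $a_0\not\equiv0$. Hence $0<\psi\le t\le1$ implies $|a_0(X)|\le\text{poly}\cdot t$. The set where this holds has volume at most $\text{poly}\cdot t^c$, for some $c>0$. Inserting these two bounds in (B.1) gives $\mathbf E\,\mathcal N_\gamma\le\text{poly}\cdot\gamma^{c'}$, for some $c'>0$.

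*Conclusion.* Take $\gamma$ to be a sufficiently large negative power of $\beta$. By Markov's inequality and Lemma 4.3, with probability $1-O(1/m)$ every local minimizer with $\|X\|\le\beta$ has Hessian at least $\gamma I$. By the bound on third derivatives, the Hessian remains at least $\gamma I/2$ on a ball of radius $1/\text{poly}$ about each of them. The concentric balls of half that radius are pairwise disjoint wells of depth $1/\text{poly}$. Since $\|p\|<T$, this proves the first assertion.

For $d=1$, the manifold $\mathcal Q$ is the projective space of the vectors $X_{\rm ext}$. It is covered by the $n+1$ bounded regions in which a coefficient of largest modulus is normalized to $-1$. The argument above applies in each of the corresponding charts with $\beta=m$. One replaces $R_y$ by the entry of $R$ containing that coefficient and forms $\hat S$ by deleting the corresponding column. Intersecting the resulting balls with the dense open set $\mathbb R^n$ gives wells of $f_0$ of the same depth. ∎
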